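# Which Near-Orthogonality Regularizers Make Functions More Orthogonal?

Claude

*Autonomous unpublished manuscript*

## Abstract

Near-orthogonality regularizers penalize the Gram matrix of a set of functions in order to widen the angles between them. We ask which regularizers can do so without ever narrowing an angle, and find that the answer is essentially unique. Suppose a smooth regularizer is additive over mutually orthogonal groups of functions, and its gradient flow keeps orthogonal pairs orthogonal. We prove that it is a multiple of the log-determinant plus a penalty on the individual norms. No convexity, Bregman form or rotation invariance is assumed. We then compute the exact worst case for the Frobenius and von Neumann regularizers. For example, starting from 200 unit-norm functions with absolute cosines at most 0.2, either can produce a cosine above 0.92. With a quadratic data term, both can make an orthogonal pair almost parallel. The log-determinant divergence keeps the cosine of such a pair at most 1/7, and this constant is sharp.

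## 1 INTRODUCTION

Many kernel methods learn several functions $f_1,\dots,f_K$ in a reproducing kernel Hilbert space (RKHS). To reduce redundancy among them, Xie, Poczos and Xing (2017) penalize a Bregman divergence between their Gram matrix and the identity. They consider the squared Frobenius norm (SFN), the von Neumann divergence (VND) and the log-determinant divergence (LDD).

Their generalization bounds increase with $s$, the largest absolute cosine between two of the functions. Their Lemma 1 links these bounds to the regularizer by showing that the gradient of LDD is an ascent direction for $s$. They leave SFN and VND open. They also conjecture, with experimental support, that global measures of orthogonality are preferable to pairwise ones.

In this work, we ask the converse question: *which functions of the Gram matrix can have such a property at all?* The difficulty is that pushing $f_1$ and $f_2$ away from the other functions may push them toward each other. We show that avoiding this side effect determines the regularizer.

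Our contributions are the following.

- We classify the regularizers whose descent keeps orthogonal pairs orthogonal. Under a mild consistency condition, they depend only on the norms of the functions and the volume they span.
- We classify the consistent, rotation-invariant regularizers that satisfy Lemma 1 of Xie et al. LDD is essentially the only additive one, and the lemma is false for SFN and VND.
- We prove a precise form of the conjecture that global measures are preferable to pairwise ones.
- We find exact worst-case cosines for SFN, VND and LDD along gradient flow, and sharp constants for a regularized least-squares problem.

Section 2 discusses earlier work, Section 3 sets up the problem, Section 4 states the results and Section 5 concludes. Complete proofs are in the supplements.

## 2 RELATED WORKS

The closest result is Lemma 1 of Xie et al. (2017), which builds on the ascent-direction argument of Xie et al. (2015). Xie et al. (2018) observe that this link between regularizer and cosines is indirect. They bypass it by bounding generalization error in terms of convex relaxations of the three regularizers, which does not determine how the angles move.

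The flows we study induce Bures–Wasserstein gradient flows of the Gram matrix (see Altschuler et al., 2021). For LDD, the flow is the covariance of an Ornstein–Uhlenbeck process, the Gaussian case of Jordan et al. (1998). The good behavior of LDD along its flow is therefore classical, and our contribution is the converse. The SFN flow is a case of Oja's flow, solved by Yan et al. (1994). One step of Theorem 3 uses a bound on the coherence of projected vectors that appears in Herzet et al. (2013).

Lecha et al. (2026) characterize LDD among Bregman divergences by invariance under all congruences. Our Theorem 1 assumes neither a Bregman form nor a symmetry group. Lee et al. (2026) compare the gradients of determinant and pairwise diversity objectives in diffusion sampling. We know of no earlier characterization through angles.

## 3 METHOD

### 3.1 REGULARIZERS AND THEIR DESCENT

Let $\mathcal H$ be an infinite-dimensional real RKHS. We identify linearly independent functions $f_1,\dots,f_K$ with an operator $F:\mathbb R^K\to\mathcal H$. Its Gram matrix $G=F^*F$ can be any positive definite matrix. Write

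$$c_{ij}=\frac{G_{ij}}{\sqrt{G_{ii}G_{jj}}},\qquad s_{ij}=|c_{ij}|,\qquad s(G)=\max_{i<j}s_{ij}.$$

A *regularizer* $\Omega$ is a $C^2$ function on the positive definite matrices of each size $K\ge1$. We call it

- *consistent* if $\Omega(G\oplus1)-\Omega(G)$ depends only on $K$;
- *additive* if $\Omega(A\oplus B)=\Omega(A)+\Omega(B)$;
- *rotation-invariant* if $\Omega(QGQ^\top)=\Omega(G)$ for all orthogonal $Q$.

Consistency says that adding a unit function orthogonal to all the others changes the penalty only by a constant. It follows from additivity.

Let $\nabla\Omega$ be the symmetric matrix gradient. The functional gradient is $2F\nabla\Omega(G)$, so gradient flow in $\mathcal H^K$ gives

$$\dot G=-2W(G),\qquad W(G)=G\,\nabla\Omega(G)+\nabla\Omega(G)\,G. \tag{1}$$

We consider solutions for as long as they exist and are positive definite. We say that $\Omega$ *preserves orthogonality* if an orthogonal pair always stays orthogonal under (1). Since $W$ is $C^1$, this is equivalent to

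$$G_{ij}=0\ \Longrightarrow\ W(G)_{ij}=0. \tag{2}$$

We say that $\Omega$ has the *ascent property* if, for every $K\ge2$ and every $F$, replacing $F$ by $F+2\eta F\nabla\Omega(G)$ does not decrease $s$ for all sufficiently small $\eta>0$. This is the conclusion of Lemma 1 of Xie et al. (2017).

### 3.2 CASE STUDIES

SFN, VND and LDD have the form $\operatorname{tr}\varphi(G)$, so they are additive and rotation-invariant. Equation (1) becomes $\dot G=-4G\varphi'(G)$. Its solution is $G_t=g(G_0)$, with $g$ as follows.

| | $\varphi(x)$ | $g(x)$ | $\theta$ |
|---|---|---|---|
| LDD | $x-\log x-1$ | $\theta x+1-\theta$ | $e^{-4t}$ |
| VND | $x\log x-x+1$ | $x^\theta$ | $e^{-4t}$ |
| SFN | $(x-1)^2$ | $(\theta/x+1-\theta)^{-1}$ | $e^{-8t}$ |

All three flows converge to $I$, but the cosines need not decrease on the way. Take $K=5$ with unit diagonal, $G_{23}=G_{24}=G_{25}=-1/3$, and all other inner products equal to $1/3$. Under SFN, $\dot G_{12}=0$ and $\dot G_{11}=\dot G_{22}=-32/9$. Hence $\dot c_{12}=32/27$, and $s$ increases.

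## 4 ANALYSIS

**Preserving Orthogonality.** Our main result classifies the solutions of (2).

**Theorem 1** *A consistent regularizer preserves orthogonality if and only if, for each $K$, its value is determined by $\det G$ and $G_{11},\dots,G_{KK}$. An additive regularizer preserves orthogonality if and only if*

$$\Omega(G)=-b\log\det G+\sum_{i=1}^K\nu(G_{ii}) \tag{3}$$

*for a constant $b$ and a function $\nu$, both independent of $K$.*

Thus a condition imposed only on the hyperplanes $G_{ij}=0$ fixes the form of $\Omega$ everywhere. Consistency cannot simply be dropped, since $\prod_{i<j}G_{ij}^2$ satisfies (2).

**The Ascent Property.** This property constrains only the worst pair of functions. For rotation-invariant regularizers, it nevertheless forces good behavior of every pair.

**Theorem 2** *For a consistent, rotation-invariant regularizer, the following are equivalent:*

*(a) $\Omega$ has the ascent property;*

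*(b) every $s_{ij}$ is nonincreasing along every solution of (1);*

*(c) for each $K$, $\Omega$ is a function of $\operatorname{tr}G$ and $\det G$ that is nonincreasing in $\det G$.*

*If $\Omega$ is also additive, these hold exactly when*

$$\Omega(G)=a\operatorname{tr}G-b\log\det G+cK \tag{4}$$

*with $b\ge0$. If an additive, rotation-invariant $\Omega$ is not of the form (4) for any real $a,b,c$, then there are $t,\gamma>0$ such that, for all large $K$, some solution has $s(G_0)=O(K^{-1/2})$ and $s(G_t)\ge\gamma$.*

If (4) attains the minimum value zero at $I$, it is a multiple of LDD. So the first step in the analysis of Xie et al. extends to no other additive, rotation-invariant Bregman regularizer. For those regularizers, no bound $s(G_t)\le\omega(s(G_0))$ with $\omega(0+)=0$ holds uniformly in $K$.

**Global versus Pairwise Measures.** Call $\Omega$ *$r$-local* if, for every $K$, it is a sum of terms that each depend on the Gram matrix of at most $r$ functions.

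**Proposition 1** *(i) For any $r$, an additive $r$-local regularizer that preserves orthogonality depends only on the norms.*

*(ii) Let $\Omega=\sum_{i<j}\psi(G_{ij})+\sum_i\nu(G_{ii})$ with $\psi$ even, or the same expression with $c_{ij}$ in place of $G_{ij}$. Suppose $1/(K-1)<\sigma\le1/3$ and $\psi'(\sigma)>0$. Then descent strictly increases $s$ at some unit-norm family with $s=\sigma$.*

So an additive regularizer that changes any angle, while leaving orthogonal pairs alone, must contain interactions of unbounded order.

**Exact Worst Cases.** Let $S(K,\sigma)$ be the supremum of $s(G_t)$ over $t\ge0$ and all starting points with $s(G_0)\le\sigma<1$. Let $S_1(K,\sigma)$ be the same supremum over unit-norm starting points. For LDD, both equal $\sigma$.

**Theorem 3** *For both SFN and VND, the following hold.*

*(i) For $K\ge2$ and $0<\sigma<1$,*

$$S(K,\sigma)=\begin{cases}\dfrac{\sigma}{1-(K-2)\sigma}&\text{if }(K-1)\sigma<1,\\[2mm]1&\text{otherwise.}\end{cases}$$

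*(ii) For $K\ge4$ and $0<\sigma\le1/3$,*

$$S_1(K,\sigma)=\max\left\{\sigma,\ \frac{(K-2)\sigma^2}{(1-\sigma)^2+(K-2)\sigma^2}\right\}.$$

This has three consequences. First, in the range of (ii), unit-norm families are guaranteed to stay within level $\sigma$ exactly when $\sigma\le1/(K-1)$. Second, the loss is large at realistic sizes: $S_1(200,0.2)\approx0.925$. Third, normalizing the initialization matters. For $s$ to remain small in the worst case, one needs $\sigma=o(K^{-1/2})$ with unit norms, and $\sigma=o(K^{-1})$ without.

**Regularized Solutions.** Finally we add a data term. Given linearly independent targets $f_i^0$ with Gram matrix $G_0$, let $G_\lambda$ be the Gram matrix of the solution of

$$\min_F\ \frac12\sum_{i=1}^K\|f_i-f_i^0\|_{\mathcal H}^2+\lambda\Omega(F^*F). \tag{5}$$

This is also an implicit gradient step of arbitrary length $\lambda>0$.

**Theorem 4** *(i) For LDD and all $K$, $\lambda$ and $i\ne j$,*

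$$s_{ij}(G_\lambda)\le\frac{1+7s_{ij}(G_0)}{7+s_{ij}(G_0)}.$$

*(ii) Take the supremum of $s(G_\lambda)$ over all $K$, $\lambda$ and unit-norm targets with $s(G_0)\le\epsilon$. As $\epsilon\downarrow0$, it tends to $1/7$ for LDD. For SFN and VND, it equals $1$ for every $\epsilon>0$.*

*(iii) Let $\Omega$ be additive. Suppose orthogonal pairs of targets always stay orthogonal, for small $\lambda$, along the branch of stationary points of (5) through the targets. Then $\Omega$ depends only on the norms.*

Exact preservation is therefore impossible at finite $\lambda$ for any additive regularizer that affects angles. Of the three regularizers, only LDD keeps an orthogonal pair bounded away from parallel.

## 5 CONCLUSIONS AND FUTURE WORKS

Up to penalties on the norms, the log-determinant is the only additive regularizer that promotes orthogonality without destroying it where it already holds. SFN and VND fail this test by amounts that we have computed exactly.

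These results concern angles, and do not rank the regularizers by test error. Two questions remain: what the best constant in Theorem 4(ii) is among regularizers uniquely minimized at $I$, and whether similar bounds hold for metric learning and sparse coding losses.

## SUPPLEMENTS

### A PROOF OF THEOREM 1

Assume consistency and (2). The idea is to adjoin a function that is almost orthogonal to the others, and then to do so once more.

**Step 1: One extra function.** Fix $G$. For small $x\in\mathbb R^K$, write

$$G_x=\begin{pmatrix}G&x\\x^\top&1\end{pmatrix},\qquad \nabla\Omega(G_x)=\begin{pmatrix}P_x&h_x\\h_x^\top&q_x\end{pmatrix}.$$

Consistency gives $P_0=P:=\nabla\Omega(G)$. The upper right block of $W(G_x)$ is

$$(G+I)h_x+(P_x+q_xI)x. \tag{6}$$

By (2), this vanishes at $x=0$, so $h_0=0$. Since $2h_x$ is the gradient of $x\mapsto\Omega(G_x)$, we have $h_x=Hx+o(\|x\|)$, where $2H$ is the Hessian at $0$. In particular, $H$ is symmetric and depends continuously on $G$.

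Take $x=\epsilon e_j$. By (2), the entries of (6) other than the $j$-th vanish. Dividing by $\epsilon$ and letting $\epsilon\to0$ shows that

$$D(G):=(G+I)H+P\quad\text{is diagonal.} \tag{7}$$

Then $GH=D(G)-P-H$ is symmetric, so $G$ commutes with $H$, and hence with $P-D(G)$. We have obtained, in every size, a continuous diagonal-valued map $D$ such that

$$G\ \text{ commutes with }\ \nabla\Omega(G)-D(G). \tag{8}$$

**Step 2: A second extra function.** Apply (8) to $G_x$, and write $D(G_x)=E_x\oplus d_x$. The upper right block of the commutation relation reads

$$Gh_x+(q_x-d_x)x=(P_x-E_x)x+h_x.$$

Taking first-order terms in $x$, which needs only continuity of $D$, gives

$$(G-I)H-P=-E_0-(q_0-d_0)I.$$

The right side is diagonal. Adding (7) shows that $GH$ is diagonal.

The matrix $GH$ also commutes with $G$. If $G$ has no zero entry, $GH$ must therefore be a multiple of $I$. By continuity, $GH=b(G)I$ for every $G$. Substituting in (7),

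$$\nabla\Omega(G)=\Lambda(G)-b(G)G^{-1},\qquad\Lambda(G)\text{ diagonal}. \tag{9}$$

**Step 3: Integration.** Let $K\ge3$ and fix the diagonal of $G$. The positive definite matrices with this diagonal form a bounded, relatively open convex set of dimension at least three. On this set, $\log\det$ is strictly concave, has its only critical point at the diagonal matrix, and tends to $-\infty$ at the boundary. Each nonempty level set is thus a point or a smooth hypersurface homeomorphic to a sphere, and is connected.

By (9), $d\Omega=-b\,d\log\det$ on this set. So $\Omega$ is constant on each level set. The cases $K\le2$ follow by consistency.

**Step 4: The additive case.** At a nondiagonal matrix, (9) determines $b$ uniquely. By additivity, the diagonal blocks of $\nabla\Omega(A\oplus B)$ are $\nabla\Omega(A)$ and $\nabla\Omega(B)$. Hence $b(A)=b(A\oplus B)=b(B)$ for nondiagonal $A,B$ of any sizes. Call this common value $b$.

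By continuity, $\Omega+b\log\det$ has a diagonal gradient everywhere, so it depends only on the diagonal of $G$. Evaluating it at diagonal matrices gives (3), with $\nu(x)=\Omega(x)+b\log x$.

**Converse.** Suppose $\Omega$ is determined by the determinant and the diagonal. At a nondiagonal $G$, the inverse is nondiagonal, so $G\mapsto(\log\det G,\operatorname{diag}G)$ is a submersion. The gradient of $\Omega$ is normal to its fiber and hence has the form (9). Thus $W_{ij}=(\Lambda_{ii}+\Lambda_{jj})G_{ij}$ for $i\ne j$, which gives (2). At a diagonal $G$, invariance under the sign changes $f_i\mapsto-f_i$ makes $\nabla\Omega(G)$ diagonal, and (2) holds again. ∎

### B PROOF OF THEOREM 2

Whenever (9) holds, substitution in (1) gives

$$\dot c_{ij}=-2b(G)\left(\frac1{G_{ii}}+\frac1{G_{jj}}\right)c_{ij}\qquad(i\ne j). \tag{10}$$

**A dilution.** Fix $G$ of size $K_0$. For large $n$, let $V$ be an $n\times n$ orthogonal matrix with entries at most $\sqrt{2/n}$ in absolute value, such as the discrete cosine transform. Put

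$$Q=I_2\oplus V,\qquad \widetilde G=Q(G\oplus I_{n+2-K_0})Q^\top.$$

Outside the leading $2\times2$ block, each entry of $\widetilde G-I=Q((G-I)\oplus0)Q^\top$ is a sum of at most $K_0^2$ terms of size $O(n^{-1/2})$. So all cosines of $\widetilde G$ other than $c_{12}$ are $O(n^{-1/2})$.

Invariance under conjugation by $I\oplus(-I)$ makes $\nabla\Omega(G\oplus I)$ block diagonal. By consistency, its first block is $\nabla\Omega(G)$. Rotation invariance also gives $W(QAQ^\top)=QW(A)Q^\top$. Hence the leading $2\times2$ blocks of $\widetilde G$ and $W(\widetilde G)$ equal those of $G$ and $W(G)$. In particular, $c_{12}$ and $\dot c_{12}$ are unchanged.

**(a) implies (b).** If $c_{12}(G)\ne0$, then for large $n$ the pair $(1,2)$ is the unique maximizer at $\widetilde G$. So $s=s_{12}$ nearby, and (a) gives $\dot s_{12}\le0$ at $\widetilde G$, hence at $G$. Thus $\frac d{dt}c_{12}^2\le0$ everywhere. Other pairs follow by permutation.

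**(b) implies (c).** Condition (b) implies that orthogonality is preserved, so Theorem 1 applies. Every symmetric matrix is orthogonally similar to one with constant diagonal. Hence $\Omega$ is determined by the trace and determinant.

By (10), $b(G)\ge0$ at nondiagonal $G$. The path $\mu(I+r(e_1e_2^\top+e_2e_1^\top))$, $0\le r<1$, runs through all determinants possible at trace $K\mu$. Along it, $d\Omega=-b\,d\log\det$, which gives the monotonicity.

**(c) implies (a).** The claim is trivial if $s(G)=0$, so let $G$ be nondiagonal. By the proof of Theorem 1, (9) holds. Some off-diagonal perturbation changes the determinant to first order and fixes the trace, so $b(G)\ge0$. If $b(G)>0$, then (10) shows that a small ascent step increases $s$. If $b(G)=0$, the step only rescales the functions.

**The additive case.** If (3) is rotation-invariant, rotating $\operatorname{diag}(x,y)$ by $45^\circ$ gives $\nu(x)+\nu(y)=2\nu((x+y)/2)$. So $\nu$ is affine, which is (4). Condition (c) then amounts to $b\ge0$.

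If $\Omega$ is not of the form (4), it therefore violates (2). After a permutation, some solution has $s_{12}(G_0)=0$ and $s_{12}(G_t)>0$ for all small $t>0$. By additivity and sign invariance, the solution from $G_0\oplus I$ is $G_t\oplus x_tI$, where $x_t$ is the solution of size one starting at $1$. Fix a small $t$ at which both exist, and put $\gamma=s_{12}(G_t)$. Conjugating this solution by $Q$ proves the last claim. ∎

### C A TEST FAMILY AND PROOF OF PROPOSITION 1

From now on let $n=K-2$. Let $T(a,\xi,r)$ be the symmetric matrix with unit diagonal and

$$T_{12}=a,\qquad T_{1k}=-T_{2k}=\xi,\qquad T_{kl}=r\qquad(k,l\ge3,\ k\ne l).$$

Put $u=(e_1+e_2)/\sqrt2$, $v=(e_1-e_2)/\sqrt2$ and $w=n^{-1/2}\sum_{k\ge3}e_k$. Then $Tu=(1+a)u$, and $T$ acts on the span of $v,w$ as

$$M=\begin{pmatrix}1-a&\sqrt{2n}\,\xi\\\sqrt{2n}\,\xi&1+(n-1)r\end{pmatrix}.$$

The remaining eigenvalues equal $1-r$. When $a=\xi=\sigma$,

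$$\det M=\begin{cases}(1-\sigma)^2+n\sigma(1-3\sigma)&\text{if }r=\sigma,\\(1+\sigma)(1-(K-1)\sigma)&\text{if }r=-\sigma.\end{cases} \tag{11}$$

**Proof of (i).** By Theorem 1, $\Omega$ has the form (3). We may assume $r\ge2$. Take $K=r+1$ and $G=I+X$, where $X$ is the adjacency matrix of a $K$-cycle with small edge weights $x_1,\dots,x_K$. Each local term is independent of some $x_i$, so the mixed difference of $\Omega$ in all $K$ variables vanishes. But the coefficient of $x_1\cdots x_K$ in

$$\log\det(I+X)=\sum_{k\ge1}\frac{(-1)^{k-1}}k\operatorname{tr}X^k$$

is $2(-1)^{K-1}$. Hence $b=0$.

**Proof of (ii).** By (11), $T(\sigma,\sigma,\sigma)$ is positive definite. For both forms of $\Omega$, the off-diagonal gradient entries there are $\psi'(T_{ij})/2$. Diagonal gradient entries only rescale the functions, so we may omit them. Then

$$W_{12}=\psi'(\sigma)(1-n\sigma),\qquad W_{11}=W_{22}=(n+1)\sigma\psi'(\sigma).$$

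Therefore $\dot c_{12}=-2(W_{12}-\sigma W_{11})=2\psi'(\sigma)(1+\sigma)((K-1)\sigma-1)>0$. ∎

### D PROOF OF THEOREM 3

For $\tau>0$, put $R_\tau=(G_0^{-1}+\tau I)^{-1}$. For $t>0$, the SFN solution is a positive multiple of some $R_\tau$. The VND solution is given by the standard formula

$$G_0^\theta=\frac{\sin\pi\theta}{\pi}\int_0^\infty R_\tau\,\tau^{-\theta}\,d\tau. \tag{12}$$

By Cauchy–Schwarz, an upper bound on $s$ is inherited by positive mixtures. So for both upper bounds it suffices to bound $s_{12}(R_\tau)$.

**Upper bound in (i).** Assume $(K-1)\sigma<1$. Let $X\sim N(0,G_0)$ and $Y=X+\tau^{-1/2}Z$, where $Z$ is an independent standard Gaussian vector. Then $R_\tau=\operatorname{Cov}(X\mid Y)$. The vector $(X_1,X_2,Y_3,\dots,Y_K)$ has absolute correlations at most $\sigma$.

If a Gaussian vector has absolute correlations at most $\zeta<1$, conditioning on its $k$-th coordinate leaves absolute correlations

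$$\frac{|c_{ij}-c_{ik}c_{jk}|}{\sqrt{(1-c_{ik}^2)(1-c_{jk}^2)}}\le\frac{\zeta}{1-\zeta} \tag{13}$$

(compare Herzet et al., 2013). Applying this $n$ times bounds the absolute correlation of $X_1,X_2$ given $Y_3,\dots,Y_K$ by $\sigma/(1-n\sigma)$.

Conditioning further on $Y_1,Y_2$ adds $\tau I$ to the $2\times2$ precision matrix. This cannot increase the absolute correlation, because $s(A)=s(A^{-1})$ in size two.

**Lower bound in (i).** Let $C$ have unit diagonal and all other entries $-\sigma$. It is positive definite when $(K-1)\sigma<1$, and it gives equality at each use of (13). So the $2\times2$ Schur complement $\Sigma$ obtained by eliminating coordinates $3,\dots,K$ has $s(\Sigma)=\sigma/(1-n\sigma)$.

Take $G_0=\Delta C\Delta$ with $\Delta=I_2\oplus LI_n$, and let $L\to\infty$. Then $G_0^{-1}\to\Sigma^{-1}\oplus0$, so the leading block of $R_\tau$ tends to $(\Sigma^{-1}+\tau I)^{-1}$. This block has norm at most $\min(2,1/\tau)$, so dominated convergence applies in (12).

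For both flows, the leading block of $G_t$ thus tends to $g(\Sigma)$ at each $t>0$. Letting $t\downarrow0$ gives the lower bound. The case $(K-1)\sigma\ge1$ follows by monotonicity in $\sigma$.

**A variational formula.** For real $\alpha,\beta$, put $p=\alpha e_1+\beta e_2$ and $q=\alpha e_1-\beta e_2$. For positive definite $A$, the AM–GM inequality gives

$$\rho(A):=\frac{1+s_{12}(A)}{1-s_{12}(A)}=\max_{\alpha^2+\beta^2=1}\frac{p^\top Ap}{q^\top Aq}. \tag{14}$$

**Upper bound in (ii).** Fix $\alpha,\beta$ with $\alpha^2+\beta^2=1$. After changing the signs of $f_1,f_2$, we may assume $\alpha,\beta\ge0$. Set

$$z=2\alpha\beta\in[0,1],\quad a=(G_0)_{12},\quad m=q^\top G_0q=1-za,\quad y=\|G_0q\|^2/m.$$

Let $(\lambda_i,v_i)$ be orthonormal eigenpairs of $G_0$. Apply Jensen's inequality to the concave function $x/(1+\tau x)$ with weights $(v_i^\top p)^2$, and to the convex function $1/(1+\tau x)$ with weights $\lambda_i(v_i^\top q)^2/m$. This gives

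$$p^\top R_\tau p\le\frac{1+za}{1+\tau(1+za)},\qquad q^\top R_\tau q\ge\frac m{1+\tau y}.$$

Their ratio is therefore at most $\max\{1+za,\,y\}/m$. Next,

$$\begin{aligned}\|G_0q\|^2-m^2&=a^2(1-z^2)+\sum_{k\ge3}\big(\alpha(G_0)_{1k}-\beta(G_0)_{2k}\big)^2\\&\le\sigma^2(1+z)(n+1-z)\le2n\sigma^2.\end{aligned}$$

The last step holds because $2n-(1+z)(n+1-z)=(1-z)(n-1-z)\ge0$ for $n\ge2$. Since $m\ge1-\sigma$, we obtain

$$\rho(R_\tau)\le\max\left\{\frac{1+\sigma}{1-\sigma},\ 1+\frac{2n\sigma^2}{(1-\sigma)^2}\right\}. \tag{15}$$

Substituting in $s_{12}=(\rho-1)/(\rho+1)$ gives the upper bound.

**Lower bound in (ii).** If $(K-1)\sigma\le1$, the claimed value is $\sigma$, which is attained at $t=0$.

Otherwise, consider $T=T(\sigma,\sigma,r)$. Here $\det M$ is affine and increasing in $r$, and by (11) it vanishes at some $r_0\in(-\sigma,\sigma)$. For $r_0<r\le\sigma$, the matrix $T$ is an admissible starting point.

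At $r=r_0$, the matrix $M$ has rank one, with nonzero eigenvalue $y_0=1-\sigma+2n\sigma^2/(1-\sigma)$. For both flows, $g$ extends continuously to $0$ with $g(0)=0$, so $g(M)=g(y_0)M/y_0$. As $r\downarrow r_0$ with $t$ fixed,

$$\rho(g(T))\ge\frac{u^\top g(T)u}{v^\top g(T)v}\longrightarrow\frac{g(1+\sigma)}{g(y_0)}\cdot\frac{y_0}{1-\sigma}.$$

As $t\to\infty$, $g\to1$ pointwise on $(0,\infty)$. The right side then tends to the second term in (15). ∎

### E PROOF OF THEOREM 4

Let $F_0$ be the operator of the targets. Von Neumann's trace inequality bounds $\operatorname{tr}(F^*F_0)$ by the inner product of the ordered singular values of $F$ and $F_0$. Equality holds exactly when they have a simultaneous ordered singular value decomposition (Lewis, 1995).

For SFN, VND and LDD, this reduces (5) to minimizing $\frac12(\sqrt y-\sqrt x)^2+\lambda\varphi(y)$ over $y>0$, for each eigenvalue $x$ of $G_0$. The stationarity equation is

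$$\sqrt y\,\big(1+2\lambda\varphi'(y)\big)=\sqrt x. \tag{16}$$

Its left side has a nonpositive limit at $0$, is strictly increasing wherever it is positive, and is unbounded above. So (16) has a unique root, which is the minimizer and increases with $x$. In this section, denote that root by $g(x)$. Then (5) has a unique solution, with $G_\lambda=g(G_0)$.

**Proof of (i).** Put $\kappa=1/(1+2\lambda)$ and $z=(1-\kappa)/y$. For LDD, (16) reads $\sqrt y(1-z)=\kappa\sqrt x$. Hence $0<z<1$ and

$$\kappa^2x+1-\kappa=y(1-z+z^2)\in[\tfrac34y,\ y].$$

With $B=\kappa^2G_0+(1-\kappa)I$, this says $B\preceq G_\lambda\preceq\frac43B$. Adding a positive multiple of $I$ does not increase any absolute cosine. So (14) gives

$$\rho(G_\lambda)\le\tfrac43\rho(B)\le\tfrac43\rho(G_0).$$

This rearranges to the claim for the pair $(1,2)$, and hence for every pair.

**Proof of (ii).** Fix $0<x_1<1<x_2$. Take $G_0=T(0,\xi,r)$ with

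$$2n\xi^2=(1-x_1)(x_2-1),\qquad(n-1)r=x_1+x_2-2.$$

Then $M$ has eigenvalues $x_1,x_2$. For large $n$, $G_0$ is positive definite and $s(G_0)\le\epsilon$. We have $u^\top G_\lambda u=g(1)=1$. Since $v^\top G_0v=1$, we also have

$$v^\top G_\lambda v=\frac{(x_2-1)g(x_1)+(1-x_1)g(x_2)}{x_2-x_1}.$$

As $x_1\downarrow0$ and $x_2\to\infty$, this tends to $\mu=g(0+)+\lim_{x\to\infty}g(x)/x$. By (14), the supremum is at least $(1-\mu)/(1+\mu)$. Equation (16) gives the following values.

- For LDD with $\lambda=1/2$, $\mu=\frac12+\frac14$. The resulting bound $1/7$ matches (i) as $\epsilon\downarrow0$.
- For SFN with $\lambda=1/4$, $g(x)=x^{1/3}$ and $\mu=0$.
- For VND, $\mu=e^{-1/(2\lambda)}$, which tends to $0$ as $\lambda\downarrow0$.

**Proof of (iii).** Stationary points satisfy $F(I+2\lambda\nabla\Omega(F^*F))=F_0$. The implicit function theorem gives a unique local $C^1$ branch through $F_0$, with initial velocity $-2F_0\nabla\Omega(G_0)$. The hypothesis therefore implies (2), so $\Omega$ has the form (3).

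Along the branch, $F_0=F(E-2\lambda bG_\lambda^{-1})$ for a diagonal matrix $E$. Hence

$$G_0=EG_\lambda E-4\lambda bE+4\lambda^2b^2G_\lambda^{-1}.$$

Choose $G_0$ of size three with $(G_0)_{12}=0$ and $(G_0)_{13}(G_0)_{23}\ne0$. Then $(G_\lambda^{-1})_{12}\ne0$ for small $\lambda$, while $(G_\lambda)_{12}=0$ by hypothesis. The $(1,2)$ entry of the last display forces $b=0$. ∎
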